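\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,top=1.2in,bottom=1.2in,left=1in,right=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\centerline{\textbf{\Large A Short Solution of the Uniformed Patroller Game on the Star}}
\bigskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\begin{abstract}
\noindent
In the \textit{uniformed patroller game} of Alpern and Katsikas, an \textit{Attacker} waits at a node until the \textit{Patroller} has been absent for $d$ periods in a row, and then starts an attack that needs $m\geq 2$ undisturbed periods. On a star network, with the Patroller confined to Markov chains that treat all ends alike, it is known that he should reflect at the ends and that she should take $d=2$. We obtain both facts at once, for every $m$, by iterating a single Fibonacci-type inequality for the length of his absence. This replaces the coupling, the comparison of starting nodes and the Bayesian updating of the earlier proof. The same inequality gives the optimal interception probability as a maximum over one variable, the closed forms for $m=2$ and for odd $m$, and the known uniqueness statements.
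\end{abstract}

\section{Introduction}\label{Section1}

A guard who can be recognized gives something away each time he passes: anyone watching learns how long he has been gone. \citet{AK} added this feature to the patrolling games of \citet{AMP}. Their Patroller follows a Markov chain that respects the symmetries of a network. Their Attacker watches one node and chooses a delay $d$, the number of consecutive periods of absence that triggers her attack. The Patroller wins if he is back before the $m$ periods of the attack are over.

The main analytic result of \citet{AK} is the solution of this game on the star with $n$ ends, for $m=2$ (their Proposition~1), for odd $m$ (their Proposition~2) and for $m=4$ (their Section~3.3). In each case there is an equilibrium in which the Patroller \textit{reflects}, that is, leaves every end immediately, and the Attacker strikes at an end with delay $2$. The value is $2n-1-2\sqrt{n(n-1)}$ for $m=2$, and $1-(1-1/n)^{(m-1)/2}$ for odd $m$. Each case has its own argument.

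The closest earlier work is Theorem~1 of \citet{ACK}, which establishes this equilibrium for every $m\geq2$. Theirs is the simplest proof we know of.\footnote{The result appeared in journal form in \citet{ACKL}. Our numbering and comparisons refer to the preprint of December 2020; we have not seen the full journal text. The preprint credits the conjecture to an Associate Editor, and mentions that the editor suggested a somewhat different proof.} It has three lemmas. A coupling of sample paths shows that reflection is a best reply to delay $2$. A comparison of hitting times shows that the Attacker prefers to start when the Patroller is not at the center. Finally, the monotonicity of a Bayesian updating map shows that, under reflection, delay $2$ makes him least likely to be there. The equilibrium payoff is then computed separately, in their Section~2.6, by generating functions and also by a recursion on $m$ for delay $2$ and a reflecting patrol.

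Our observation is that a recursion can do the work of all three lemmas. It holds for every delay, and for patrols that do not reflect it survives as an inequality in the right direction. When it is unwound to one period \textit{before} the attack, both halves of the equilibrium appear in one line, together with the payoff. The formula for the payoff as a ratio of tail probabilities, and the idea of a recursion on $m$, are due to \citet{ACK}. Induction on the attack duration is also used by \citet{DPB}, who prove that reflection is optimal in a different game, where the Attacker always sees the Patroller.

Section~\ref{Section2} defines the game. Section~\ref{Section3.1} contains the whole proof of the equilibrium, and the rest of Section~\ref{Section3} derives the explicit solutions and the uniqueness statements. Section~\ref{Section4} concludes. No result of the papers above is assumed. We do not treat the other networks, or the variants with memory or wider vision, which \citet{AK} study mainly by numerical methods.

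\section{Formal Model}\label{Section2}

Fix $n\geq2$ and $m\geq2$. The star $S_n$ has a center $c$ joined to $n$ ends. (With one end the game is trivial, since walking back and forth stops every attack.) A \textit{patrol} is a pair $(p,s)$ with $0<p\leq 1/n$ and $0<s\leq1$. From $c$ the Patroller moves to each end with probability $p$, and from an end he moves to $c$ with probability $s$. Otherwise he stays where he is. These are all the irreducible Markov chains on $S_n$ that treat the ends alike, and reflection means $s=1$. Given an end $e$, we write
\[
r=1-np,\qquad b=(n-1)p
\]
for the probabilities that a Patroller at $c$ stays there, or moves to an end other than $e$.

An \textit{attack} is a pair $(i,d)$, where $i$ is a node and $d\geq1$. One may also impose a bound $d\leq D$ with $D\geq2$; nothing below changes. An \textit{absence} from $i$ is a maximal run of periods, following a visit to $i$, that the Patroller spends elsewhere. The attack starts in the $d$th period of the first absence that lasts so long, and it succeeds if that absence lasts at least $d+m-1$ periods. The Patroller's payoff, called the \textit{interception probability}, is the probability that no successful attack occurs. A reflecting patrol is never away from $c$ twice in a row, so it earns payoff $1$ against every attack at $c$.

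If some patrol guarantees a payoff of at least $V$ and some attack guarantees at most $V$, then $V$ is the \textit{value}, and strategies with these guarantees are \textit{optimal}. An optimal pair is a Nash equilibrium, and it also solves the Stackelberg game in which the patrol is announced first.

Every absence from an end $e$ begins at $c$, so the lengths of these absences are independent copies of one random variable $T\geq1$. Put
\[
a_k=\Pr(T\geq k),\qquad\text{so that}\qquad a_0=a_1=1,\quad a_2=1-p .
\]
The interception probability $\pi_m(p,s,d)$ of the attack $(e,d)$ is then given by
\begin{equation}\label{eq:payoff}
1-\pi_m(p,s,d)=\frac{a_{d+m-1}}{a_d}.
\end{equation}

\section{The Star Network $S_n$}\label{Section3}

\subsection{Arbitrary attack duration}\label{Section3.1}

From any node other than $e$, the Patroller steps to $e$ with probability at most $p$. Hence
\begin{equation}\label{eq:one}
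a_k\geq(1-p)\,a_{k-1}\qquad(k\geq1),\qquad\text{with equality if }k=2.
\end{equation}
In particular, every $a_k$ is positive.

Now consider his first move from $c$. If he goes to $e$, then $T=1$. If he stays, then $T=1+T'$. If he goes to another end and spends $G\geq1$ periods there, then $T=1+G+T'$. Here $T'$ is a fresh copy of $T$, and $G=1$ when $s=1$. So for $k\geq1$,
\begin{equation}\label{eq:two}
a_{k+1}=r\,a_k+b\Pr(G+T'\geq k)\ \geq\ r\,a_k+b\,a_{k-1},\qquad\text{with equality if }s=1.
\end{equation}

Let $F_0=0$, $F_1=1$ and $F_{k+1}=rF_k+bF_{k-1}$. These numbers are nonnegative and depend on neither $s$ nor $d$. Iterating \eqref{eq:two} gives
\begin{equation}\label{eq:iterate}
a_{d+m-1}\geq F_m\,a_d+bF_{m-1}\,a_{d-1},\qquad\text{with equality if }s=1.
\end{equation}
Indeed, this is trivial for $m=1$ and is \eqref{eq:two} for $m=2$. For $m\geq3$, substitute the two preceding cases into $a_{d+m-1}\geq r\,a_{d+m-2}+b\,a_{d+m-3}$.

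Divide \eqref{eq:iterate} by $a_d$ and use \eqref{eq:payoff} and \eqref{eq:one}. Doing so for $(p,1,d)$ gives the first two relations below, and doing so for $(p,s,2)$ gives the third:
\begin{equation}\label{eq:saddle}
1-\pi_m(p,1,d)\;=\;F_m+bF_{m-1}\frac{a_{d-1}}{a_d}\;\leq\;F_m+\frac{bF_{m-1}}{1-p}\;\leq\;1-\pi_m(p,s,2).
\end{equation}

It remains to choose $p$. The function
\begin{equation}\label{eq:v}
v_m(p)=1-F_m-\frac{bF_{m-1}}{1-p}
\end{equation}
is continuous on $[0,1/n]$ and vanishes at $0$. For $p>0$ it equals $\pi_m(p,1,2)\geq0$. So it attains its maximum $V$ at some $\hat p>0$. By \eqref{eq:saddle}, the patrol $(\hat p,1)$ earns at least $V$ against every attack at an end, and we saw that it earns $1$ against attacks at $c$. Again by \eqref{eq:saddle}, the attack $(e,2)$ concedes at most $v_m(p)\leq V$ to any patrol $(p,s)$. This proves the main result.

\begin{proposition}\label{Proposition1}
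Let $n,m\geq2$. For every patrol $(p,s)$ on $S_n$ and every delay $d$,
\[
\pi_m(p,s,2)\leq v_m(p)\leq\pi_m(p,1,d).
\]
The game has value $V=\max_{0<p\leq1/n}v_m(p)$. The reflecting patrol $(\hat p,1)$ is optimal for every maximizer $\hat p$, and every optimal patrol uses a maximizer. Attacking any end, or a random end, with delay $2$ is optimal.
\end{proposition}

\begin{remark}
The equality in \eqref{eq:saddle} explains the number $2$. Against a reflecting patrol, the delay matters only through $1-a_d/a_{d-1}$, the risk that the Patroller comes back in the very period in which the attack is due to start. The Attacker wants this risk, which she has just survived, to be as large as possible. It never exceeds $p$, and it equals $p$ when $d=2$.
\end{remark}

\subsection{Attack duration $m=2$}\label{Section3.2}

Since $F_1=1$ and $F_2=r$, formula \eqref{eq:v} reads
\[
v_2(p)=\frac{pr}{1-p}=2n-1-\Bigl(n(1-p)+\frac{n-1}{1-p}\Bigr).
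\]
The two terms in the large parentheses have product $n(n-1)$. Their sum is therefore at least $2\sqrt{n(n-1)}$, with equality exactly when $(1-p)^2=1-1/n$. This happens at a point of $(0,1/n)$, so
\begin{equation}\label{eq:m2}
\hat p=1-\sqrt{1-1/n},\qquad \hat r=\sqrt{n(n-1)}-(n-1),\qquad V=2n-1-2\sqrt{n(n-1)}.
\end{equation}

\citet{ACK} note that some patrols with $s<1$ are also optimal in this case. To see this, let $\hat q=\hat r/(1-\hat p)<1$ and take a patrol $(\hat p,s)$ with $s\geq\hat q$. Suppose that an attack at $e$ starts in the current period. The conditional probability that the Patroller is now at $c$ is $1$, $\hat q$ or $s$, according as he was at $e$, at $c$ or at another end one period ago. So the attack is intercepted with probability at least $\hat p\hat q=V$. An attack at $c$ is intercepted with probability $s\geq V$. We have shown the following.

\begin{proposition}\label{Proposition2}
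For $n\geq2$ and $m=2$, the value and the unique optimal probabilities at the center are given by \eqref{eq:m2}. The patrol $(\hat p,1)$ and an attack at any end with delay $2$ form an equilibrium. The patrol $(\hat p,s)$ is optimal for every $s\in[\hat q,1]$.
\end{proposition}

\subsection{Attack duration $m\geq3$}\label{Section3.3}

For longer attacks the Patroller has no such freedom. Let $m\geq3$ and $s<1$. The event $\{T'=1,\ G\geq m-1\}$ has positive probability, and on it $G+T'\geq m$ although $T'<m-1$. So \eqref{eq:two} is strict for $k=m$. This is the last step in the derivation of \eqref{eq:iterate} for $d=2$, and therefore $\pi_m(p,s,2)<v_m(p)\leq V$. This gives:

\begin{proposition}\label{Proposition3}
For $n\geq2$ and $m\geq3$, every optimal patrol on $S_n$ reflects at the ends.
\end{proposition}

\subsection{Attack duration $m$ odd}\label{Section3.4}

Let $m=2j+1$. Substituting \eqref{eq:one} into \eqref{eq:two} gives
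\[
a_{k+1}\geq\bigl(r(1-p)+b\bigr)a_{k-1}=\frac{n-1+r^2}{n}\,a_{k-1},
\]
with equality for the \textit{random walk} $r=0$, $s=1$. Applying this $j$ times in \eqref{eq:payoff}, we get
\[
\pi_m(p,s,d)\leq1-\Bigl(\frac{n-1+r^2}{n}\Bigr)^{j}\leq1-\Bigl(\frac{n-1}{n}\Bigr)^{j}
\]
for every $d$. The random walk attains the last bound for every $d$, and a patrol with $r>0$ falls short of it. Proposition~\ref{Proposition3} excludes $s<1$, so the odd case is settled.

\begin{proposition}\label{Proposition4}
For $n\geq2$ and odd $m\geq3$, the value is $V=1-(1-1/n)^{(m-1)/2}$. The random walk is the only optimal patrol, and every attack at an end is optimal, whatever its delay.
\end{proposition}

\subsection{Attack duration $m$ even}\label{Section3.5}

Let $m=2j$ and $\theta=1-1/n$. We first check that an optimal Patroller sometimes pauses at the center. For fixed $n$ and $j$, as $r\to0$, induction on $j$ gives
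\[
F_{2j-1}=b^{j-1}+O(r^2),\qquad F_{2j}=jr\,b^{j-1}+O(r^2).
\]
Since $b=\theta(1-r)$ and $1-p=\theta\bigl(1+\frac{r}{n-1}\bigr)$, formula \eqref{eq:v} becomes
\[
v_m(p)=1-\theta^{j-1}+\frac{\theta^{j-1}}{n-1}\,r+O(r^2).
\]
Thus $r=0$ is not a maximum, and every maximizer $\hat p$ has $r>0$.

For the patrol $(\hat p,1)$, inequality \eqref{eq:one} is then strict whenever $k\neq2$. This is clear for $k=1$. For $k\geq3$, with probability $r^{k-3}b>0$ the Patroller spends the first $k-2$ periods of his absence at $c$ and the next at another end, from which he cannot step to $e$. Moreover $bF_{m-1}\geq b^{j}>0$. So the middle relation in \eqref{eq:saddle} is strict, and $\pi_m(\hat p,1,d)>V$, for every $d\neq2$. Attacks at $c$ concede $1$, while $V<1$ by \eqref{eq:payoff}. We conclude:

\begin{proposition}\label{Proposition5}
For $n\geq2$ and even $m\geq2$, every optimal patrol stays at the center with positive probability. An attack is optimal if and only if it is made at an end with delay $2$.
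\end{proposition}

\begin{remark}
For $m=4$ we have $F_3=r^2+b$ and $F_4=r^3+2rb$, so
\[
v_4(p)=\frac{3p-3(n+1)p^2+2n(n+1)p^3-n^3p^4}{1-p}.
\]
This is the function that \citet{AK} obtain by listing paths and then maximize. By Proposition~\ref{Proposition5} its maximum is interior, so $\hat p$ is a root of
\[
3-6(n+1)p+3(n+1)(2n+1)p^2-4n(n^2+n+1)p^3+3n^3p^4=0 .
\]
\end{remark}

\section{Conclusion}\label{Section4}

Propositions~\ref{Proposition1}--\ref{Proposition5} recover the solutions of \citet{AK} for a symmetric Markovian Patroller on the star. They also recover Theorem~1 of \citet{ACK}, including its assertions that delay $2$ is uniquely optimal exactly when $m$ is even, and that reflection is uniquely optimal exactly when $m\geq3$. The equilibrium rests on two facts: the Patroller never returns with probability above $p$ in a single period, and a trip to a wrong end costs him at least two periods.

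The argument depends on the shape of the star, where under reflection every such trip costs exactly two periods. On other networks the trips have many possible lengths, and we make no claim about the conjecture of \citet{AK} that reflection at leaves is always optimal.

\end{document}
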